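# Global Minimization of the Joint Independent Subspace Analysis Surrogate Beyond Two Subspaces, with Application to Multi-Source Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorization-minimization (MM) algorithms for joint independent subspace analysis (JISA) repeatedly minimize a sum of quadratic forms minus a log-determinant. Scheibler and Ono found the global minimum of this surrogate for two subspaces. We give a global method for any number of subspaces. Let $r$ be the total dimension of all subspaces other than the two largest. A demixing matrix within $\varepsilon$ of the global minimum can be computed deterministically in time $\exp(O(r^6\log^5(r/\varepsilon)))$ times a fixed polynomial in the input length. The two largest subspaces may have any dimensions, and the covariance matrices need only be positive definite.

The quasi-polynomial dependence on $1/\varepsilon$ is necessary. Under the exponential time hypothesis, the first factor cannot be replaced by $\exp(o(\log^2(1/\varepsilon)))$, even for $r=1$. As an application, we obtain near-global updates for overdetermined independent vector analysis with any fixed number of targets, at a polynomial cost whose degree does not depend on that number.

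**Index Terms:** Blind source separation, joint independent subspace analysis, majorization-minimization, global optimization, computational complexity.

## I. Introduction

Blind source separation estimates a set of signals when only their mixtures are observed. Independent component analysis does so by seeking independent outputs [1], and independent vector analysis (IVA) treats several related mixtures at once [2]. Joint independent subspace analysis (JISA) further allows the outputs to form groups, with independence required only between groups [3].

Widely used algorithms for these models rely on majorization-minimization (MM) [4], [5]. Each iteration minimizes a non-convex surrogate with one quadratic term per subspace and a log-determinant that couples them. Its stationarity conditions form the hybrid exact-approximate diagonalization (HEAD) problem [6]. The minimization is equivalent to maximizing a determinant under quadratic constraints, a problem studied by Dégerine and Zaïdi [7].

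Global solutions were found for two sources [7], [8], and for one source and a Gaussian background [9], [10]. Scheibler and Ono [5, Th. 2] unified these by solving the case of two subspaces of arbitrary dimensions. This is the result closest to ours. Later work produced cheaper block updates [11], and an exact update of one filter together with a rank-one adjustment of the others [12]. These updates are optimal only over part of the variables, and [11] notes that no global algorithm was known for a general number of targets.

Two lines of work in optimization are also related. Algorithms for determinant maximization under partition constraints [13]–[15] aim at factors exponential in the number of columns, which here means an additive error that grows with the dimension. Problems described by a fixed number of quadratic forms can be solved in polynomial time [16]–[18]. However, when two subspaces are large, the number of forms in the surrogate grows with the number of sensors, so these results do not apply directly.

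*Contributions:* Let $r$ be the total dimension of all subspaces except the two largest, so that [5, Th. 2] is the case $r=0$. Our main result, Theorem 2, covers every $r\ge1$. It finds a point within $\varepsilon$ of the global minimum in
$$
\exp\big(O(r^6\log^5(r/\varepsilon))\big)\,\tau^{O(1)}
$$
bit operations, where $\tau$ is the input length. It needs no initialization, eigenvalue gap, or bound on condition numbers. The key step is to show that the two large subspaces act on the others, up to error $\varepsilon$, through only $O(\log^2(r/\varepsilon))$ determinants of size $r\times r$. Theorem 3 shows that, under the exponential time hypothesis, the dependence on $\varepsilon$ is optimal up to the power of the logarithm. The results are theoretical, and we report no experiments.

*Organization:* Section II fixes the problem and recalls the results we use. Section III derives the algorithm. Section IV proves the lower bound. Section V treats joint updates and multi-source extraction, and Section VI concludes.

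## II. Background

There are $M$ sensors and $L$ subspaces of dimensions $d_1\ge\dots\ge d_L\ge1$, with sum $M$. We write $A^{\mathsf H}$ for the conjugate transpose, and $\|x\|_A^2=x^{\mathsf H}Ax$. Complex data are called rational when their real and imaginary parts are. All constants in $O(\cdot)$ are absolute.

### A. The Surrogate Function

The surrogate of [5] separates over the mixtures. For one mixture, it is
$$
J(W)=\sum_{\ell=1}^L\operatorname{tr}(W_\ell^{\mathsf H}V_\ell W_\ell)-2\log|\det W|, \tag{1}
$$
where $W=[W_1\ \cdots\ W_L]$, $W_\ell\in\mathbb C^{M\times d_\ell}$, and the weighted covariance matrices $V_\ell$ are positive definite. In [5], the $\ell$th trace also contains a positive definite factor $B_\ell^{-1}$. The substitution $W_\ell\to W_\ell B_\ell^{1/2}$ removes it and changes $J$ by a constant.

We call $W$ an *$\varepsilon$-minimizer* if $J(W)\le\min J+\varepsilon$. In complexity statements, the $V_\ell$ are rational with total bit length $\tau\ge M$, and $\varepsilon\le1/2$ is a power of two.

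### B. Two Subspaces and Partial Updates

Let $\sigma_1\ge\dots\ge\sigma_M>0$ be the eigenvalues of $V_1^{-1}V_2$.

**Theorem 1** (from [5, Th. 2]). *If $L=2$, then*
$$
\min J=M+\log\det V_2-\sum_{j\le d_1}\log\sigma_j .
$$
*A minimizer takes as $W_1$ the $d_1$ leading eigenvectors of $V_1^{-1}V_2$, orthonormal for $V_1$, and as $W_2$ the remaining ones, orthonormal for $V_2$, all from one $V_2$-orthogonal eigenbasis.*

The next reduction is used in [5, Th. 3] with two free blocks. It holds for any number of them.

**Lemma 1.** *Fix some blocks, forming a matrix $Y$ of full column rank, and let the columns of $X$ be a basis of $\ker Y^{\mathsf H}$. Up to an additive constant, minimizing $J$ over the other blocks is problem (1) in variables $U_\ell$, with matrices $\tilde V_\ell=(X^{\mathsf H}V_\ell^{-1}X)^{-1}$. The blocks are recovered as $W_\ell=V_\ell^{-1}X\tilde V_\ell U_\ell$.*

*Proof.* Put $U_\ell=X^{\mathsf H}W_\ell$, and let $U$ collect these blocks. Then
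$$
|\det W|^2=|\det U|^2\,\frac{\det(Y^{\mathsf H}Y)}{\det(X^{\mathsf H}X)}. \tag{2}
$$
For given $U_\ell$, least squares shows that the stated $W_\ell$ minimizes the $\ell$th trace, with value $\operatorname{tr}(U_\ell^{\mathsf H}\tilde V_\ell U_\ell)$. ∎

### C. Quadratic Maps and Quadrature

**Lemma 2** (from [17, Th. 1.2]). *Let $Q:\mathbb R^n\to\mathbb R^k$ have components of degree at most two, and let $p$ be a polynomial of degree at most $d$ in $k$ variables, all with integer coefficients. A finite set of algebraic points meeting every connected component of $\{x:p(Q(x))=0\}$ can be computed in $(dn)^{O(k)}$ arithmetic operations. The points are given by univariate representations of degree $(dn)^{O(k)}$. All bit lengths are at most $(dn)^{O(k)}$ times that of the input.*

**Lemma 3** (from [19, Th. 5.1]). *Let $f$ be analytic in the strip $|\operatorname{Im}v|<a$ and tend uniformly to zero at infinity there. Suppose that the integral of $|f|$ along every horizontal line in the strip is at most $C$. Then, for $h>0$,*
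$$
\Big|\int_{\mathbb R}f-h\sum_{j\in\mathbb Z}f(jh)\Big|\le\frac{2C}{e^{2\pi a/h}-1}.
$$

We also use two standard facts. A rational Hermitian form can be diagonalized by a rational congruence in polynomial time. Algebraic numbers, and solutions of rational Hermitian-definite eigenproblems, can be approximated in time polynomial in their description and the number of bits required.

## III. Global Minimization with Three or More Subspaces

In this section, $L\ge3$, $r=M-d_1-d_2$, and $\Sigma_\ell=V_\ell^{-1}$. We collect the small blocks in
$$
Y=[W_3\ \cdots\ W_L]=[y_1\ \cdots\ y_r].
$$
Let $V_{(k)}$ be the covariance matrix of the block containing $y_k$, and put
$$
q(Y)=\sum_{k=1}^r\|y_k\|^2_{V_{(k)}},\qquad \mathcal B=\{Y:q(Y)\le r\}.
$$

### A. Elimination of the Two Largest Subspaces

For $Y$ of rank $r$ and $X$ as in Lemma 1, let $\mu_1\ge\dots\ge\mu_{M-r}$ be the roots of $\det(X^{\mathsf H}(z\Sigma_2-\Sigma_1)X)$. They depend continuously on the range of $Y$, and Cauchy interlacing gives $\sigma_j\ge\mu_j\ge\sigma_{j+r}$. Define
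$$
\Psi(Y)=\log\det(Y^{\mathsf H}V_2Y)+\sum_{j\le d_1}\log\mu_j ,
$$
with $\Psi(Y)=-\infty$ if $Y$ is rank deficient.

The change of coordinates $W\to C^{-1}W$, $V_\ell\to C^{\mathsf H}V_\ell C$ preserves $q$, $\Psi$, the $\sigma_i$, the $\mu_j$, and $J-\log\det V_2$. It also preserves the statements of Lemma 4 below. In the two proofs of this subsection, we may thus assume $V_2=I$ and $\Sigma_1=\operatorname{diag}(\sigma_i)$.

**Proposition 1.** *We have*
$$
\min_{W_1,W_2}J=d_1+d_2+\log\det V_2+q(Y)-\Psi(Y), \tag{3}
$$
$$
e^{\Psi(Y)/2}=\sqrt{\det V_2}\ \max\big|\det[W_1\ W_2\ Y]\big|, \tag{4}
$$
*where the maximum is over $\sum_{\ell\le2}\operatorname{tr}(W_\ell^{\mathsf H}V_\ell W_\ell)=d_1+d_2$. With $\Psi^\star=\max_{\mathcal B}\Psi$,*
$$
\min J=M+\log\det V_2-\Psi^\star. \tag{5}
$$

*Proof.* Take $X$ with orthonormal columns. Then $\tilde V_2=I$, and $\tilde V_1^{-1}$ has eigenvalues $\mu_j$. Theorem 1 and (2) give (3). Optimizing the scale of $[W_1\ W_2]$ makes its trace terms sum to $d_1+d_2$, which gives (4). In particular, $e^\Psi$ is continuous and $\Psi^\star$ is attained. Finally, $\Psi(tY)=\Psi(Y)+2r\log t$ for $t>0$, so the best scale in (3) has $q(Y)=r$. This gives (5). ∎

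Fix a maximizer $Y^\star$ of $\Psi$ on $\mathcal B$. Scaling one column by $t$ adds $2\log t$ to $\Psi$. By the inequality of arithmetic and geometric means, $\|y_k^\star\|_{V_{(k)}}=1$ for all $k$.

The difficulty is that $\Psi$ involves $d_1$ eigenvalues, and $d_1$ may be of order $M$. We express their sum through a threshold $u\in\mathbb R$. Define
$$
\begin{aligned}
\psi_Y(u)&=\log\det(Y^{\mathsf H}V_2Y)+\sum_j\max(u,\log\mu_j)-d_2u,\\
\chi(u)&=\sum_i\max(u,\log\sigma_i)-d_2u,
\end{aligned}
$$
and
$$
R(z)=(z\Sigma_2-\Sigma_1)^{-1},\qquad D_Y(z)=\det(Y^{\mathsf H}R(z)Y).
$$
The matrix $N_u=-R(-e^u)$ is positive definite. We write $\nu_u(Y)=\det(Y^{\mathsf H}N_uY)=|D_Y(-e^u)|$.

**Lemma 4.** *Let $Y$ and $Y'$ have rank $r$.*

*(a) The function $\psi_Y$ is convex and piecewise linear, with integer slopes in $[-M,M]$. Its minimum is $\Psi(Y)$, attained exactly on $I_Y=[\log\mu_{d_1+1},\log\mu_{d_1}]$. The difference $\psi_Y-\psi_{Y'}$ is $r$-Lipschitz.*

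*(b) $\displaystyle\psi_Y(u)=\chi(u)+\frac1\pi\int_0^\pi\log|D_Y(e^{u+\mathrm i\phi})|\,d\phi$.*

*(c) $|\psi_Y(u)-\chi(u)-\log\nu_u(Y)|\le r\log2$.*

*(d) Let $z=e^{u+\mathrm i\phi}$ with $0<\phi\le\pi$, and $s=\sin(\phi/2)$. For all vectors $x,y$,*
$$
|x^{\mathsf H}R(z)y|\le s^{-1}\|x\|_{N_u}\|y\|_{N_u},\qquad |x^{\mathsf H}R(z)x|\ge s\|x\|_{N_u}^2 .
$$

*Proof.* Put $\gamma=e^u$. By interlacing, the spectral shift function
$$
\xi(x)=\#\{i:\sigma_i>x\}-\#\{j:\mu_j>x\}
$$
takes values in $[0,r]$. The slope of $\psi_Y$ is $d_1-\#\{j:\mu_j>\gamma\}$, and (a) follows.

Jacobi's identity for complementary minors gives
$$
D_Y(z)=\det(Y^{\mathsf H}V_2Y)\,\frac{\prod_j(z-\mu_j)}{\prod_i(z-\sigma_i)}. \tag{6}
$$
By Jensen's formula, the mean of $\log|\gamma e^{\mathrm i\phi}-x|$ over $(0,\pi)$ is $\log\max(\gamma,x)$ for $x>0$. This proves (b).

For locally Lipschitz $f$ with $f(0)=0$,
$$
\sum_jf(\mu_j)-\sum_if(\sigma_i)=-\int_0^\infty f'(x)\xi(x)\,dx. \tag{7}
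$$
By (6), the difference in (c) equals (7) for $f(x)=\log(\max(\gamma,x)/(\gamma+x))$. This function first decreases by $\log2$ and then increases by $\log2$, which proves (c).

Finally, $e^{\mathrm i\phi/2}R(z)$ is diagonal with entries
$$
\frac1{\gamma+\sigma_i}\cdot\frac1{\kappa_i\cos(\phi/2)+\mathrm is},\qquad \kappa_i=\frac{\gamma-\sigma_i}{\gamma+\sigma_i}\in(-1,1).
$$
The first factor is the entry of $N_u$. The second has modulus at most $1/s$ and imaginary part at most $-s$. This proves (d). ∎

### B. Approximation by a Few Determinants

From now on, let
$$
\eta=\frac{\varepsilon}{100r},\qquad \Lambda=\log(r/\eta),\qquad \Delta=\log(1+24\eta).
$$
Then $12\eta\le\Delta\le24\eta$ and $e^\Delta\le2$. We discretize the integral in Lemma 4(b) with geometrically clustered nodes, as in Newman's approximation of $|x|$ [20]. The bound $\xi\le r$ makes the error independent of $M$.

**Lemma 5.** *There is an explicit set $Z$ of $O(\Lambda^2)$ rational points $e^{\mathrm i\phi}$, with $-1\in Z$, $0<\phi\le\pi$, and $\sin(\phi/2)\ge e^{-O(\Lambda)}$, that has the following property. If $Y,Y'$ have rank $r$ and*
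$$
\big|\log|D_Y(z)/D_{Y'}(z)|\big|\le\eta\quad\text{for all }z\in e^uZ,
$$
*then $|\psi_Y(u)-\psi_{Y'}(u)|\le5\eta$.*

*Proof.* Put $\gamma=e^u$ and $\zeta(v)=(1+\mathrm ie^v)/(1-\mathrm ie^v)$. The argument of $\zeta(v)$ is $\phi=2\arctan e^v$, so $d\phi=\operatorname{sech}v\,dv$. With $g_Y(v)=\log|D_Y(\gamma\zeta(v))/D_Y(-\gamma)|$, Lemma 4(b) becomes
$$
\psi_Y(u)=\chi(u)+\log|D_Y(-\gamma)|+\frac1\pi\int_{\mathbb R}g_Y(v)\operatorname{sech}v\,dv. \tag{8}
$$
For $\kappa=(\gamma-x)/(\gamma+x)$, we have
$$
\frac{|\gamma\zeta(v)-x|^2}{(\gamma+x)^2}=\frac{e^{2v}+\kappa^2}{e^{2v}+1}.
$$
Thus (6) and (7) give
$$
g_Y(v)=\int_{-1}^1\frac{\kappa\,\xi(x(\kappa))}{e^{2v}+\kappa^2}\,d\kappa .
$$
This formula extends $g_Y$ analytically to $|\operatorname{Im}v|<\pi/4$. In that strip, with $a=\operatorname{Re}v$, we have $|e^{2v}+\kappa^2|\ge(e^{2a}+\kappa^2)/\sqrt2$ and $|\cosh v|\ge(\cosh a)/\sqrt2$. Hence
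$$
|g_Y(v)\operatorname{sech}v|\le2r\log(1+e^{-2a})\operatorname{sech}a=O(re^{-|a|/2}).
$$
By Lemma 3, the trapezoidal rule with step $h\le\log2$, truncated to $|jh|\le T$, has error $O(re^{-\pi^2/(2h)}+re^{-T/2})$. Take $h=\log(1+1/p)$, where the integer $p$ and the number $T$ are sufficiently large and of order $\Lambda$. The error in (8) is then at most $\eta/2$.

Let $Z$ consist of $-1$ and the points $\zeta(jh)$ with $|jh|\le T$. The weights $(h/\pi)\operatorname{sech}(jh)$ sum to at most $1+h/\pi<5/4$. At the nodes, $|g_Y-g_{Y'}|\le2\eta$. The total difference in (8) is at most $\eta+\frac54\cdot2\eta+\eta<5\eta$. ∎

Agreement on one circle is not enough, because $\psi_Y(u)$ only bounds $\Psi(Y)$ from above. We use three circles,
$$
Z_u=e^{u-\Delta}Z\ \cup\ e^uZ\ \cup\ e^{u+\Delta}Z .
$$

**Proposition 2.** *Suppose that $u$ is within $\eta/M$ of $I_{Y^\star}$, and that $|\log|D_Y(z)/D_{Y^\star}(z)||\le\eta$ for all $z\in Z_u$. Then $\Psi(Y)\ge\Psi^\star-29r\eta$.*

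*Proof.* The hypothesis forces $Y$ to have rank $r$. Lemmas 4(a) and 5 give
$$
\psi_Y(u)\le\Psi^\star+6\eta,\qquad \psi_Y(u\pm\Delta)\ge\Psi^\star-5\eta .
$$
Outside $I_Y$, the slope of $\psi_Y$ has modulus at least one. If $I_Y$ missed $[u-\Delta,u+\Delta]$, then $\psi_Y$ would decrease by at least $\Delta\ge12\eta$ from $u$ to one endpoint, a contradiction. So some $u'\in I_Y$ has $|u'-u|\le\Delta$. The Lipschitz bound in Lemma 4(a) yields
$$
\Psi(Y)=\psi_Y(u')\ge\psi_{Y^\star}(u')-5\eta-r\Delta\ge\Psi^\star-29r\eta .\qquad∎
$$

### C. Choice of a Metric

Proposition 2 requires small *relative* errors in determinants, although the $V_\ell$ may be arbitrarily ill conditioned. We will obtain them from the fact that $Y^\star$ nearly maximizes the volume in one of the metrics $N_u$. Let $\bar\nu_u=\max_{\mathcal B}\nu_u$.

**Lemma 6.** *There is $u^\star\in I_{Y^\star}$ such that, with $\beta=e^{-13r^2}$,*
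$$
\nu_u(Y^\star)\ge\beta\,\bar\nu_u\quad\text{whenever }|u-u^\star|\le1 .
$$

*Proof.* For each sign, consider the set of $u$ for which some maximizer $Y$ of $\nu_u$ on $\mathcal B$ satisfies $\pm(\log\mu_{d_1}(Y)-u)\ge0$. These two sets cover $\mathbb R$. They are nonempty because $\mu_{d_1}\in[\sigma_M,\sigma_1]$. They are closed because $\mathcal B$ is compact and a limit of maximizers is a maximizer, hence of full rank. So they share a point $u_0$. Let $Y_+$ and $Y_-$ be the corresponding maximizers, and omit the subscript $u_0$ from $N$, $\nu$, and $\bar\nu$.

We join $Y_+$ to $Y_-$, up to a phase, while keeping the volume large. The polynomials
$$
p_\pm(\zeta)=\det\big(Y_\pm^{\mathsf H}N(Y_\pm+\zeta Y_\mp)\big)/\bar\nu
$$
have degree at most $r$ and equal one at zero. The Cauchy–Schwarz inequality for Gram determinants gives
$$
\nu(Y_\pm+\zeta Y_\mp)\ge\bar\nu\,|p_\pm(\zeta)|^2 .
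$$
Each $p_\pm$ is a product of factors $1-b\zeta$ with $b\ne0$. On the ray $\zeta=\rho e^{\pm\mathrm i\omega}$, $\rho\ge0$, such a factor has modulus at least $|\sin(\arg b\pm\omega)|$. There are at most $2r$ of these sines in total, and $\log|\sin|$ has mean $-\log2$. For some $\omega$, their product is therefore at least $4^{-r}$. Since each is at most one,
$$
|p_\pm(\rho e^{\pm\mathrm i\omega})|\ge4^{-r}\quad\text{for all }\rho\ge0 .
$$
The path $(1-t)Y_++te^{\mathrm i\omega}Y_-$, $0\le t\le1$, stays in $\mathcal B$. Using $p_+$ for $t\le1/2$ and $p_-$ for $t\ge1/2$, we find $\nu\ge64^{-r}\bar\nu$ along it. By continuity, some point $Y_0$ of the path has $\mu_{d_1}(Y_0)=e^{u_0}$, so $u_0\in I_{Y_0}$.

Parts (a) and (c) of Lemma 4 now give
$$
\begin{aligned}
\Psi^\star\ge\psi_{Y_0}(u_0)&\ge\chi(u_0)+\log\bar\nu-7r\log2,\\
\Psi^\star+\operatorname{dist}(u_0,I_{Y^\star})\le\psi_{Y^\star}(u_0)&\le\chi(u_0)+\log\nu(Y^\star)+r\log2 .
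\end{aligned}
$$
Subtracting,
$$
\operatorname{dist}(u_0,I_{Y^\star})+\log\big(\bar\nu/\nu(Y^\star)\big)\le8r\log2<6r .
$$
Let $u^\star$ be the point of $I_{Y^\star}$ nearest to $u_0$. If $|u-u^\star|\le1$, then $|u-u_0|\le7r$. The matrix $N_u$ lies between $N_{u_0}$ and $e^{u_0-u}N_{u_0}$ in the semidefinite order. Hence $\nu_u(Y)/\nu_{u_0}(Y)$ varies with $Y$ by a factor of at most $e^{7r^2}$, and $\nu_u(Y^\star)\ge e^{-6r-7r^2}\bar\nu_u$. ∎

### D. Reduction of the Dimension

Applying Lemma 2 at this point would give a polynomial in $M$ whose degree depends on $r$ and $\varepsilon$. We avoid this by confining $Y$ to a small subspace. The following auxiliary lemma combines two known devices. These are Krylov subspaces, as used for trust-region problems [21], and vectors orthogonal for several forms at once, as used for joint essential numerical ranges [22].

**Lemma 7.** *Let $Q=(Q_1,\dots,Q_m)$ be Hermitian forms on a finite-dimensional complex inner product space, with $\|Q(w)\|_2\le\|w\|^2$. Let $T_0$ be a subspace of dimension $p$, and $0<\delta\le1/2$. There is a subspace $S$ of dimension at most $(p+1)\delta^{-O(m)}$ such that, for every $w$, some $w'\in S$ satisfies*
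$$
\|w'\|=\|w\|,\qquad w'-w\perp T_0,\qquad \|Q(w')-Q(w)\|_2\le\delta\|w\|^2 .
$$
*For rational data, a rational basis of $S$ can be computed in time polynomial in the input length and $\delta^{-m}$.*

*Proof.* It suffices to obtain error $8\delta$ when $1/\delta$ is an integer and $\|w\|=1$. Let $\Theta$ be a rational $\delta$-net of the unit ball of $\mathbb R^m$, contained in the ball, with $\delta^{-O(m)}$ points. A grid provides one. Separation of convex sets gives the following fact.

(∗) If $x$ and all $x_\theta$ lie in the unit ball, and $\langle\theta,x-x_\theta\rangle\le a$ for every $\theta\in\Theta$, with $a\ge0$, then $x$ is within $a+2\delta$ of $\operatorname{conv}\{x_\theta\}$.

*Construction.* Let $A_\theta$ be the self-adjoint operator of the form $\langle\theta,Q\rangle$, so that $\|A_\theta\|\le1$. Put $c=p+2(m+1)|\Theta|+1$. If the space has dimension at most $c$, take all of it as $S$. Otherwise, let $t_\theta$ be the $c$th largest eigenvalue of $A_\theta$, rounded up to a multiple of $\delta$. There are a subspace $E_\theta$ of dimension $c$ and a subspace $F_\theta$ of codimension less than $c$ such that
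$$
\langle\theta,Q(x)\rangle\ge(t_\theta-\delta)\|x\|^2\ \text{ on }E_\theta,\qquad
\langle\theta,Q(x)\rangle\le t_\theta\|x\|^2\ \text{ on }F_\theta .
$$
Rational congruence diagonalization finds $t_\theta$ and rational choices of both subspaces. Set
$$
T=T_0+\sum_\theta F_\theta^\perp,\qquad T_{\theta,j}=\sum_{i=0}^jA_\theta^iT,\qquad S=\sum_\theta\big(E_\theta+T_{\theta,1/\delta}\big).
$$
The bounds on dimension and time follow from these definitions.

*One direction.* Fix $\theta$. Let $e_0$ be the projection of $w$ on $T$, and $e_j$ its projection on $T_{\theta,j}\cap T_{\theta,j-1}^\perp$. Since $\sum_j\|e_j\|^2\le1$, some $j<1/\delta$ has $\|e_j\|\|e_{j+1}\|\le\delta$. Put $w_\theta=e_0+\dots+e_j\in S$. Then
$$
\langle w-w_\theta,A_\theta w_\theta\rangle=\langle e_{j+1},A_\theta e_j\rangle ,
$$
and $w-w_\theta\in T^\perp\subset F_\theta$. Therefore
$$
\langle\theta,Q(w)\rangle\le\langle\theta,Q(w_\theta)\rangle+t_\theta(1-\|w_\theta\|^2)+2\delta. \tag{9}
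$$

*All directions.* Call two vectors decoupled if they are orthogonal for the inner product and for every $Q_i$. Choose successively unit vectors $v_\theta\in E_\theta\cap T_0^\perp$, each decoupled from all the $w_{\theta'}$ and from the vectors chosen before. This is possible because each choice is subject to fewer than $c$ linear conditions. Let $\mathcal P=\operatorname{conv}\{Q(v_\theta)\}$. By (∗),
$$
\operatorname{dist}\big(Q(y),\|y\|^2\mathcal P\big)\le3\delta\|y\|^2\quad\text{for }y\perp T. \tag{10}
$$
By (9) and (∗), $Q(w)$ is within $5\delta$ of a convex combination
$$
\sum_\theta\alpha_\theta\big[Q(w_\theta)+(1-\|w_\theta\|^2)Q(v_\theta)\big].
$$
Put $\bar w=\sum_\theta\alpha_\theta w_\theta$. Then
$$
\sum_\theta\alpha_\theta Q(w_\theta)=Q(\bar w)+\sum_\theta\alpha_\theta Q(w_\theta-\bar w),
$$
and the same identity holds for the squared norm. All the $w_\theta$ have the same projection on $T$ as $w$, so (10) applies to $w_\theta-\bar w$. It follows that $Q(w)$ is within $8\delta$ of a point
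$$
Q(\bar w)+\sum_\theta b_\theta Q(v_\theta),\qquad b_\theta\ge0,\quad\sum_\theta b_\theta=1-\|\bar w\|^2 .
$$
By decoupling, this point is $Q(w')$ for the unit vector $w'=\bar w+\sum_\theta\sqrt{b_\theta}\,v_\theta\in S$. Also, $w'-w\perp T_0$. ∎

**Proposition 3.** *Given a rational $e^u$, one can compute a subspace $S_u\subset\mathbb C^{M\times r}$ of dimension at most $\exp(O(r^2\Lambda^2(r^2+\Lambda)))$, in time polynomial in this bound and the input length, with the following property. If $|u-u^\star|\le1$, then some $Y'\in S_u\cap\mathcal B$ satisfies*
$$
\big|\log|D_{Y'}(z)/D_{Y^\star}(z)|\big|\le\eta/2\quad\text{for all }z\in Z_u .
$$

*Proof.* Write $N=N_u$. The matrices $N_{u\pm\Delta}$ are within a factor two of $N$. By Lemma 5, both bounds of Lemma 4(d) thus hold on all of $Z_u$, with the metric $N$ and a common rational $s=e^{-O(\Lambda)}$.

Let $\alpha_k$ be the $r$th largest eigenvalue of $V_{(k)}^{-1}N$. Choose a power of two $a_k$ with $1/4<a_k^2\alpha_k\le1$, and put
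$$
A=\operatorname{diag}(a_1,\dots,a_r),\qquad G_z(Y)=AY^{\mathsf H}R(z)YA .
$$

We first bound $G_z(Y^\star)^{-1}$. The span of the $r$ leading eigenvectors of $V_{(k)}^{-1}N$ contains a vector $y$ with $\|y\|_{V_{(k)}}=1$ that is $N$-orthogonal to all $y_l^\star$, $l\ne k$. It satisfies $\|y\|_N^2\ge\alpha_k$, and substituting it for $y_k^\star$ keeps the matrix in $\mathcal B$. By Lemma 6, the squared $N$-distance from $y_k^\star$ to the span of the other columns is at least $\beta\alpha_k$. The reciprocals of these squared distances are the diagonal entries of $(Y^{\star\mathsf H}NY^\star)^{-1}$. Hence the inverse of $AY^{\star\mathsf H}NY^\star A$ has trace at most $4r/\beta$. The second bound of Lemma 4(d) gives
$$
\|G_z(Y^\star)^{-1}\|\le\frac{4r}{s\beta},\qquad z\in Z_u. \tag{11}
$$

Next, choose a rational subspace of codimension less than $r$ on which $a_k\|y\|_N\le\|y\|_{V_{(k)}}$. Let $P_k$ be the $V_{(k)}$-orthogonal projector onto it. The real and imaginary parts of
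$$
a_ka_l\,(P_ky_k)^{\mathsf H}R(z)(P_ly_l),\qquad k,l\le r,\quad z\in Z_u, \tag{12}
$$
are $m=2r^2|Z_u|=O(r^2\Lambda^2)$ Hermitian forms in $Y$, each bounded in modulus by $q(Y)/s$. Apply Lemma 7 to these forms multiplied by $s/m$, with squared norm $q$. Take as $T_0^\perp$ the space of matrices $[e_1\ \cdots\ e_r]$ such that
$$
P_le_l=e_l,\qquad g^{\mathsf H}R(z)e_l=0,\qquad g^{\mathsf H}R(z)^{\mathsf H}e_l=0
$$
for all $k,l$, all $g\in\ker P_k$, and all $z\in Z_u$. Then $\dim T_0=O(rm)$.

Let $S_u$ be the resulting subspace, and $Y'\in S_u$ the point associated with $Y^\star$. We have $q(Y')=r$. Since $Y'-Y^\star\in T_0^\perp$, the components $(I-P_k)y_k$ are unchanged, and so are all terms of $G_z$ that involve them. Only the terms (12) change, each by at most $m\delta r/s$. With (11),
$$
\big\|G_z(Y^\star)^{-1}G_z(Y')-I\big\|\le\frac{4m\delta r^3}{s^2\beta}.
$$
Choose $\delta$ so that the right side is at most $\eta/(4r)$. This is possible with $\log(1/\delta)=O(r^2+\Lambda)$. The result follows because $|\log|\det(I+E)||\le2r\|E\|$ for $r\times r$ matrices with $\|E\|\le1/2$. ∎

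### E. The Global Update

Let $k_0=\lceil1/\eta\rceil$. We call the intervals $[k2^j,(k+1)2^j]$, with integers $k_0\le k<2k_0$ and $j$, *cells*. They cover $(0,\infty)$, and the ratio of the endpoints of each is at most $1+\eta$.

**Algorithm 1: Global update of the demixing matrix**

1. Let $u$ run over a grid of mesh at most $\eta/M$ covering $[\log\sigma_M,\log\sigma_1]$, with $e^u$ dyadic. Compute $S_u$.
2. For each assignment of cells $C_z$ to the points $z\in Z_u$, within the ranges given in the proof below, use Lemma 2 to find a solution, if there is one, of
$$
Y\in S_u,\qquad q(Y)\le r,\qquad |D_Y(z)|^2\in C_z\quad(z\in Z_u). \tag{13}
$$
3. Round each solution. If it has full rank, complete it with $W_1,W_2$ from Lemma 1 and Theorem 1.
4. Return the matrix with the smallest computed value of $J$.

**Theorem 2** (JISA with any number of subspaces). *Let $L\ge3$, let $V_1,\dots,V_L$ be rational and positive definite, and let $r=M-d_1-d_2$. Algorithm 1 is deterministic and returns a rational $\varepsilon$-minimizer of (1) in*
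$$
\exp\big(O(r^6\log^5(r/\varepsilon))\big)\,\tau^{O(1)}
$$
*bit operations. The exponent of $\tau$ is an absolute constant.*

*Proof.* *Correctness.* Some grid point $u$ is within $\eta/M$ of $u^\star$. Take $Y'$ from Proposition 3, and let $C_z$ be a cell containing $|D_{Y'}(z)|^2$. Then (13) is feasible. For any solution $Y$, the value $\log|D_Y(z)|$ is within $\eta/2$ of $\log|D_{Y'}(z)|$, hence within $\eta$ of $\log|D_{Y^\star}(z)|$. By Propositions 1 and 2, its optimal completion satisfies $J\le\min J+0.29\,\varepsilon$.

*Number of systems.* The logarithms of the eigenvalues of all $V_\ell$ are bounded in modulus by $\tau^{O(1)}$. So the grid has $\tau^{O(1)}/\eta$ points, and $|\log\bar\nu_u|\le\tau^{O(1)}$. For the matrix $Y'$ above, Lemma 6 and Lemma 4(d) give
$$
\beta e^{-\eta}\bar\nu_u\le|D_{Y'}(-e^u)|\le\bar\nu_u,\qquad
s^r\le\left|\frac{D_{Y'}(z)}{D_{Y'}(-e^u)}\right|\le s^{-r},
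$$
with $s$ as in Proposition 3. It therefore suffices to try $\tau^{O(1)}/\eta$ cells at $z=-e^u$ and, for each of them, $O(r\Lambda/\eta)$ cells at every other point. The total number of systems is $\tau^{O(1)}e^{O(\Lambda^3)}$.

*Cost of one system.* Write $Y$ in a basis of $S_u$, and turn each inequality of (13) into an equation by adding a squared slack variable. Let the quadratic map list $q(Y)$, the squared slacks, and the real and imaginary parts of the entries of all $Y^{\mathsf H}R(z)Y$. It has $O(r^2\Lambda^2)$ components. The sum of the squares of the equations is a polynomial of degree at most $4r$ in these components. After clearing denominators, Lemma 2 and Proposition 3 bound the cost by
$$
\exp\big(O(r^4\Lambda^4(r^2+\Lambda))\big)\,\tau^{O(1)} .
$$
Since $\Lambda=O(\log(r/\varepsilon))$, this is within the stated bound.

*Precision.* On $\{J\le\min J+1\}$, the trace terms bound $\|W\|$ by $2^{\tau^{O(1)}}$. Since $|\det W|\ge e^{-J/2}$, a bound of the same form holds for $\|W^{-1}\|$, and hence for the gradient of $J$. Thus $\tau^{O(1)}+O(\log(1/\varepsilon))$ bits suffice for the rounding of $Y$, and for that of its completion, to cost at most $\varepsilon/10$ each. Evaluating $J$ to within $\varepsilon/10$ costs at most $\varepsilon/5$ in the final selection. The total error is less than $\varepsilon$. ∎

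## IV. A Lower Bound in the Accuracy

For $r=0$, Theorem 1 gives an $\varepsilon$-minimizer in time polynomial in $\tau$ and $\log(1/\varepsilon)$. We now show that a single extra source changes this.

Deciding whether a graph is 3-colorable is NP-complete. The exponential time hypothesis (ETH) asserts that 3-SAT requires time exponential in the number of variables. It implies that 3-colorability cannot be decided in time $2^{o(n)}$, where $n$ is the number of vertices plus the number of edges [23].

### A. Two Subspaces that Enforce Equal Moduli

For $n\ge2$, let $M=2n$ and $(d_1,d_2,d_3)=(n,n-1,1)$. Put $a=\log(1+1/\lceil\sqrt n\rceil)$ and $h_k=\frac12e^{-ka}$ for $k=1,\dots,n$. These $h_k$ are rational, and $h_n=e^{-O(\sqrt n)}$. Define
$$
H=\operatorname{diag}(h_1,\dots,h_n,-h_1,\dots,-h_n),\qquad \Sigma_1=\frac{I+H}2,\qquad\Sigma_2=\frac{I-H}2 .
$$
Here $Y$ is a single vector $y$. With $\mathbf 1$ the all-ones vector, (4) shows that $\|y\|_*=e^{(\Psi(y)-\Psi(\mathbf 1))/2}$ is a norm.

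Let $\mathbb E$ denote the mean over $t>0$ with density $2/(\pi(1+t^2))$, and put
$$
f_k(t)=\frac1{t^2+h_k^2},\qquad F=\sum_kf_k,\qquad c_k=\mathbb E[f_k/F].
$$
Then $\sum_kc_k=1$. Also $c_k\ge h_n^2/n$, because $f_l/f_k\le h_n^{-2}$ for all $l$.

**Lemma 8.** *For $x\in\mathbb C^n$ with $\sum_kc_k|x_k|^2=1$,*
$$
\log\|(x,x)\|_*^2\le-e^{-O(\sqrt n)}\max_k(|x_k|^2-1)^2 .
$$
*If all $|x_k|=1$, then $\|(x,x)\|_*=1$. For all $v\in\mathbb C^n$, $\|(v,-v)\|_*\le2\|v\|$.*

*Proof.* For $y=(x,x)$, we have $D_y(1)=-y^{\mathsf H}H^{-1}y=0$. Since $\sigma_n>1>\sigma_{n+1}$, (6) and interlacing give $\mu_n=1$. Hence $\Psi(y)=\psi_y(0)$. With $t=\tan(\phi/2)$,
$$
|D_y(e^{\mathrm i\phi})|=\frac{2\sin(\phi/2)}{\cos^2(\phi/2)}\sum_k|x_k|^2f_k(t).
$$
Lemma 4(b) then yields
$$
\log\|(x,x)\|_*^2=\mathbb E\log\varrho,\qquad \varrho=\sum_k|x_k|^2f_k/F .
$$
This proves the second claim.

For the first, note that $\mathbb E\varrho=1$ and $\varrho\le\max_k|x_k|^2\le n/h_n^2$. Therefore
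$$
\mathbb E\log\varrho\le2\,\mathbb E(\sqrt\varrho-1)=-\mathbb E(\sqrt\varrho-1)^2\le-\frac{h_n^2}{4n}\,\mathbb E(\varrho-1)^2 .
$$
Put $b_k=|x_k|^2-1$. Since $(1+t^2)F^2\le n^2h_n^{-4}$,
$$
\mathbb E(\varrho-1)^2\ge\frac{h_n^4}{n^2}\cdot\frac2\pi\int_0^\infty\Big(\sum_kb_kf_k\Big)^2dt
=\frac{h_n^4}{n^2}\sum_{k,l}\frac{b_kb_l}{h_kh_l(h_k+h_l)} .
$$
The Cauchy matrix $C=[1/(h_k+h_l)]$ is positive definite, so $w^\top Cw\ge w_k^2/(C^{-1})_{kk}$ for real $w$. By Cauchy's determinant formula, the last double sum is, for every $k$, at least
$$
\frac{b_k^2}{2h_k^3}\prod_{l\ne k}\Big(\frac{h_k-h_l}{h_k+h_l}\Big)^2
\ge b_k^2\prod_{j\ge1}\tanh^4(ja/2)\ge b_k^2\,e^{-\pi^2/a}.
$$
The last step compares the sum of logarithms with $\int_0^\infty\log\coth(t/2)\,dt=\pi^2/4$. As $1/a=O(\sqrt n)$, the first claim follows.

Finally, $N_0=I$, $\Psi(y)\le\psi_y(0)$ for all $y\neq0$, and $\Psi(\mathbf 1)=\psi_{\mathbf 1}(0)$. Lemma 4(c) gives $\|y\|_*^2\le4\|y\|^2/(2n)$, which implies the third claim. ∎

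### B. The Cost of One Extra Source

**Theorem 3.** *Consider problem (1) with dimensions $(n,n-1,1)$, so that $r=1$.*

*(a) Unless ETH fails, no algorithm finds an $\varepsilon$-minimizer in time $\exp(o(\log^2(1/\varepsilon)))\,\tau^{O(1)}$. In particular, none runs in time polynomial in $\tau$ and $1/\varepsilon$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, none runs in time polynomial in $\tau$ and $\log(1/\varepsilon)$.*

*Proof.* Given a graph, index the $n$ coordinates of $x$ by its vertices $i$ and edges $ij$. We use the standard encoding of colors by cube roots of unity. Put
$$
P(x)=\sum_kc_k|x_k|^2+\sum_{\text{edges }ij}|x_i+x_j+x_{ij}|^2,\qquad
\omega_0=\max_{x\ne0}\frac{\|(x,x)\|_*^2}{P(x)} .
$$
If the graph is 3-colorable, give each vertex the root of its color, and each edge the root missing from its endpoints. This shows $\omega_0\ge1$.

Suppose it is not 3-colorable, and normalize $\sum_kc_k|x_k|^2=1$. Assume that all $||x_k|^2-1|$ and all $|x_i+x_j+x_{ij}|$ are at most $\kappa$. On each edge, $|x_i+x_j|^2=1+O(\kappa)$, so $\arg(x_i/x_j)=\pm2\pi/3+O(\kappa)$. Relative to a fixed vertex in each connected component, every vertex then has a phase within $O(n\kappa)$ of a multiple of $2\pi/3$. If $\kappa$ is a small enough constant times $1/n$, rounding these phases gives a proper coloring, a contradiction.

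For this $\kappa$, therefore, either $P(x)>1+\kappa^2$ or $\max_k(|x_k|^2-1)^2>\kappa^2$. In both cases Lemma 8 bounds the ratio away from one. We obtain $\omega_0\le1-2g$, where $g=2^{-C_0\lceil\sqrt n\rceil}$ for an absolute integer constant $C_0$.

Write each vector as $y=(x+v,x-v)$, and define the positive definite matrix $V_3$ by
$$
y^{\mathsf H}V_3y=P(x)+(4/g)\|v\|^2 .
$$
Let $\omega=\max_{y\ne0}\|y\|_*^2/(y^{\mathsf H}V_3y)$, so that $\omega\ge\omega_0$. The triangle and Cauchy–Schwarz inequalities give
$$
\|y\|_*^2\le\big(\sqrt{\omega_0P(x)}+2\|v\|\big)^2\le(\omega_0+g)\,y^{\mathsf H}V_3y .
$$
Thus $\log\omega\ge0$ for colorable graphs, and $\log\omega\le-g$ otherwise. By (5),
$$
\min J=M+\log\det V_2-\Psi(\mathbf 1)-\log\omega ,
$$
and the first three terms can be approximated to $O(\sqrt n)$ bits in polynomial time.

It remains to make $V_3$ rational. As a function of $t^2$, $f_k/F$ is rational and bounded at infinity. Its poles are simple and lie between consecutive numbers $-h_l^2$. Partial fractions and the identity $\mathbb E[1/(t^2+b^2)]=1/(b(1+b))$, for $b>0$, give $c_k$ to relative error $g/10$ in polynomial time. Using these approximations in $V_3$ changes $\log\omega$ by at most $g/5$.

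The instance has $\tau=n^{O(1)}$, and an $\varepsilon$-minimizer with $\varepsilon=g/8$ decides colorability. Since $\log(1/\varepsilon)=\Theta(\sqrt n)$, both statements follow. ∎

## V. Joint Updates and Multi-Source Extraction

### A. Joint Update of Several Sub-demixing Matrices

The pairwise update of [5, Th. 3] extends to any set of blocks.

**Corollary 1.** *Fix some blocks at rational values of full joint column rank, counted in $\tau$, and leave at least three blocks free. Then $J$ can be minimized over the free blocks to within $\varepsilon$ in the time of Theorem 2, where $r$ is now the total dimension of the free blocks other than the two largest.*

*Proof.* Apply Theorem 2 to the rational instance given by Lemma 1. ∎

Keeping the better of the new matrix and the current iterate preserves the monotonic descent of the MM algorithm.

### B. Extraction of Several Sources

Overdetermined IVA [24], [5] with $K<M$ targets has dimensions $(M-K,1,\dots,1)$, so $r=K-1$. The global updates of [9], [10] cover $K=1$.

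**Corollary 2.** *For $K\ge2$, an $\varepsilon$-minimizer of the overdetermined IVA surrogate, jointly over all targets and the background, can be computed within either of the bounds*
$$
\exp\big(O(K^6\log^5(K/\varepsilon))\big)\,\tau^{O(1)},\qquad M^{O(K^2)}\big(\tau+\log(1/\varepsilon)\big)^{O(1)} .
$$

*Proof.* The first bound is Theorem 2. The second is a direct application of Lemma 2. Let $Y$ now contain all $K$ target filters, and let $q(Y)$ be their trace terms. By Lemma 1,
$$
\min_{W_1}J=M-K+\log\det V_1+q(Y)-\log\det(Y^{\mathsf H}V_1Y).
$$
After optimizing the scale, we must maximize $\det(Y^{\mathsf H}V_1Y)$ subject to $q(Y)\le K$. Testing a threshold involves $K^2+1$ real quadratic forms and two slack variables. Bisection takes $\tau^{O(1)}+O(\log(1/\varepsilon))$ calls to Lemma 2. Rounding is handled as in Theorem 2. ∎

### C. Discussion

The results distinguish three situations. With two subspaces, or with one large subspace and a remainder of bounded dimension, the cost is polynomial in $\log(1/\varepsilon)$. With two large subspaces and a nonempty remainder of bounded dimension, it is quasi-polynomial in $1/\varepsilon$, and under ETH it cannot be polynomial. For determined IVA, $r=M-2$, and Theorem 2 gives no polynomial bound as $M$ grows.

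The guarantees concern one MM step, and do not imply that the iteration reaches the global maximum of the likelihood. The constants in Algorithm 1 are also far too large for it to replace block updates in practice.

## VI. Conclusion

We extended global minimization of the JISA surrogate from two subspaces to any number, up to a prescribed error. The cost is a fixed polynomial in the input length, times a factor that depends only on the accuracy and on the dimension outside the two largest subspaces. When that dimension is fixed, the factor is $\exp(O(\log^5(1/\varepsilon)))$. Under ETH it cannot be $\exp(o(\log^2(1/\varepsilon)))$, even with one extra source. The exact power of the logarithm and the best dependence on $r$ remain open.
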